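# The Limit Cycle of Iterative Proportional Fitting with Three Marginals Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional fitting (IPF) is the classical method for fitting a graphical model to prescribed marginals. When no joint distribution has those marginals, IPF cannot converge, and in practice it settles into a limit cycle. For two marginals the cycle always exists, and algorithms are known that find its support and its entries. This paper shows that no such algorithm exists for three marginals. There is a fixed $d$ such that, given locally consistent rational pairwise marginals of a $d\times d\times d$ table and the promise that IPF converges to a limit cycle from the uniform table, it is undecidable whether a given cell has limiting probability at most $0.01$ or at least $0.19$. The support of the cycle is also undecidable, and the time needed to approach it has no computable bound. Without the promise, it is undecidable whether a limit cycle exists.

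## 1 INTRODUCTION

A basic task in probabilistic modeling is to build a joint distribution from low-dimensional marginals. Maximum likelihood estimation in undirected graphical models has this form, as do maximum entropy modeling and entropic optimal transport. The standard method is *iterative proportional fitting* (IPF), which visits the marginals in turn and rescales the current table to match each one (Deming and Stephan, 1940). If some distribution has all the marginals, IPF converges from the uniform table to the one with largest entropy (Csiszár, 1975).

Marginals that come from different samples, or that have been perturbed by noise, often belong to no joint distribution. They can be made to agree on their overlaps, which places them in the local polytope. On a graph with cycles this need not place them in the marginal polytope (Wainwright and Jordan, 2008). IPF can still be run on such data, and the tables obtained after complete sweeps are then observed to converge. The resulting *limit cycle* is the output of the method, so we would like to know whether it exists, which cells it sets to zero, and what its entries are.

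For two marginals all three questions have been answered. The cycle exists (Gietl and Reffel, 2013), a finite combinatorial procedure finds its support, and its entries solve convex programs (Aas, 2014; Brossard and Leuridan, 2016). For three or more marginals, to our knowledge, answers were available only in special cases.

We show that for three marginals none of the three questions can be answered by an algorithm. This holds for the smallest graph with a cycle: three variables over a fixed alphabet, with locally consistent pairwise marginals and the uniform initial table. The results on the support and the entries hold for instances on which IPF *does* converge to a limit cycle.

The proof has two parts. We first show that cells of small mass can be made to follow any prescribed polynomial growth law, with a relative error that vanishes with their mass. We then give a growth law under which the ratios of these masses run a counter machine while the masses themselves tend to zero. If the machine runs forever, the table converges. If it accepts, the masses grow again and the table converges to a different cycle.

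## 2 RELATED WORK

For consistent marginals the convergence of IPF is well understood. Csiszár (1975) treated arbitrary finite families of linear constraints, and rates have been obtained in many settings (e.g., Altschuler et al., 2017; Eckstein and Lakhal, 2025).

For two inconsistent marginals, Gietl and Reffel (2013) proved that the even and odd iterates converge. Aas (2014) gave an efficient algorithm that reduces the computation of both limits to consistent instances. Brossard and Leuridan (2016) and Baradat and Ventre (2022) described the limits as entropy projections onto modified marginals.

Much less has been published for three marginals. Asci and Piccioni (2003) proved convergence to a limit cycle for a one-parameter family of $2\times2\times2$ problems. Vomlel (2004) discussed the cycles that arise when inconsistent data are combined in a probabilistic model. The same behavior is seen in the multiplicative algebraic reconstruction technique (MART; Gordon et al., 1970) and in ordered-subsets EM (OSEM; Hudson and Larkin, 1994). Byrne (2005) posed the existence of limit cycles for such multiplicative methods as an open question. For Euclidean projections onto three or more convex sets, Baillon et al. (2012) showed that the cycles are not the minimizers of any one functional. That result does not preclude computing them, and for hyperplanes the Euclidean cycle is given by linear algebra (Tanabe, 1971).

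Our proof borrows several ideas. Smale (1976) showed that competing species can follow arbitrary dynamics, and May and Leonard (1975) found cycles of species with growing periods. Counter machines have been simulated by systems with piecewise-constant derivatives (Asarin et al., 1995) and by queues whose rates depend on which queues are empty (Gamarnik, 2002). Section 5 is a smooth, error-tolerant version of the latter idea. Turing completeness is known for polynomial differential equations (Graça et al., 2008), for their compactifications (Cardona et al., 2022), and for replicator dynamics (Andrade et al., 2023). De Loera and Onn (2006) proved a static universality theorem for three-way tables with fixed pairwise marginals. None of these results concerns the iterates of IPF, and our proof does not depend on them.

## 3 BACKGROUND

We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the maximum norm. A *positive Möbius map* is a nonconstant function $x\mapsto(\alpha+\beta x)/(\gamma+x)$ with positive rational $\alpha,\beta,\gamma$.

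### 3.1 Iterative Proportional Fitting

A table is a distribution $q$ on cells $v=(v_1,v_2,v_3)\in[d]^3$. Coordinate indices are taken modulo 3. Let $\mu_1,\mu_2,\mu_3$ be distributions on $[d]^2$, where $\mu_j$ is the target for the pair $(v_j,v_{j+1})$. The $j$th fitting step is

$$
(\Pi_jq)(v)=q(v)\,\frac{\mu_j(v_j,v_{j+1})}{q(v_j,v_{j+1})},
$$

where the denominator is the corresponding marginal of $q$, and $0/0=0$. IPF starts from the uniform table $q_0$. Its $t$th *sweep* produces $q_t=\Pi_3\Pi_2\Pi_1q_{t-1}$.

We call $\mu=(\mu_1,\mu_2,\mu_3)$ *admissible* if its entries are rational, no step divides a positive target by zero, and it is *locally consistent*. The last condition means that any two targets induce the same distribution on their common variable. We say that IPF *converges to a limit cycle* if $q_t$, $\Pi_1q_t$ and $\Pi_2\Pi_1q_t$ all converge, and we then write $q_\infty=\lim_t q_t$.

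### 3.2 Counter Machines

A two-counter machine has finitely many states and two counters holding nonnegative integers. Two states, *accept* and *reject*, are halting. Every other state is assigned one counter. It tests whether that counter is zero and, depending on the outcome, adds some $\Delta\in\{-1,0,1\}$ to it and moves to a new state. It never decrements zero.

By inserting states with $\Delta=0$, we may assume that the initial state is not halting and that consecutive steps use different counters. On input $N$ the counters start at $(N,0)$. We use one fact about these machines: there is a two-counter machine for which the set of inputs on which it halts is undecidable (Minsky, 1967).

## 4 POLYNOMIAL DYNAMICS IN A TABLE

Our first result says that IPF can impose a prescribed growth law on a set of cells. Vectors in this section have coordinates $0,\dots,n$, and $Q=[0,3]^{n+1}$.

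**Theorem 1.** *Let $P:\mathbb R^{n+1}\to\mathbb R^{n+1}$ be a polynomial map with rational coefficients whose monomials all have degree at least $k\ge1$. Let $m^*\in Q$ be rational, with $m^*_0>0$ and $m_i^*P_i(m^*)=0$ for all $i$. Let $0<\delta\le1$.*

*There are integers $d,t_0$, positive rationals $h,\bar\nu$, $\Gamma\ge1$ and $\eta\le\delta$, cells $o,z_0,\dots,z_n\in[d]^3$, and an algorithm that maps each rational $\nu\in(0,\bar\nu]^{n+1}$ to an admissible instance with the following properties. Define $m_i(t)>0$ by letting $hm_i(t)/(1+hm_i(t))$ be the conditional probability of $z_i$ under $q_t$, given its first and third coordinates.*

*(a) $\nu_i/\Gamma\le m_i(t_0)\le\Gamma\nu_i$ for all $i$.*

*(b) If $t\ge t_0$ and $m(t_0),\dots,m(t)\in Q$, then*

$$
m_i(t+1)=m_i(t)\bigl(1+\eta P_i(m(t))+\eta e_i(t)\bigr),\qquad \|e(t)\|\le\delta\|m(t)\|^{k+1}.
$$

*(c) If $m(t)\in Q$ for all $t\ge t_0$, then $\limsup\|e(t)\|\le\delta\limsup\|m(t)-m^*\|$.*

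*(d) If $m(t)\to0$, IPF converges to a limit cycle with $q_\infty(o)\le0.01$. If $m(t)\to m^*$, it converges to a limit cycle with $q_\infty(o)\ge0.19$.*

The exponent $k+1$ in (b) is essential, since it makes the simulation more accurate as the masses shrink. We describe the two components of the construction here and give the full proof in Appendix A.

### 4.1 Channels

We view an instance as a weighted tripartite graph whose parts $V_1,V_2,V_3$ are the values of the three variables. Each pair with a positive target under $\mu_j$ is an edge of *phase* $j$, directed from $V_j$ to $V_{j+1}$, and its weight is that target.

If every edge lies in a triangle, all steps are well defined, and from the end of the first sweep onward the cells of positive mass are exactly the triangles. Fitting an edge rescales its triangles so that their masses sum to its weight. Multiplying all weights by a constant multiplies the iterates by that constant, so we postpone normalization.

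A *reset edge* is an edge that lies in only one triangle. Fitting it overwrites the mass of that triangle. The *signal* of an edge at a given fit is the reciprocal of the total mass of its triangles just before the fit. Signals can be transmitted without affecting their source.

**Lemma 1.** *Let $E,E'$ be distinct edges of rational weight, let $r_0>0$ be rational, and let $f$ be a positive Möbius map. By adding vertices and rationally weighted edges, we can create a strip of $L\le17$ triangles, and no other triangle, with the following properties. The first triangle contains $E$, the last contains $E'$, and all other edges of the strip are new. From the second sweep on, the first triangle has mass $r_0$ just before each fit of $E$. If that fit has signal $\sigma$, the last triangle has mass $f(\sigma)$ just before the fit of $E'$ that occurs $L$ steps later.*

We call the strip a *channel* from $E$ to $E'$ that *delivers* $f(\sigma)$. We can also attach to any edge a triangle with one new vertex and two reset edges of equal weight. This *constant cell* contributes a prescribed mass just before each fit of the edge.

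### 4.2 Persistent Cells

The state is stored in triangles that have no reset edge. Give such a triangle weights $1,1/\kappa,\kappa$ on its edges of phases $1,2,3$. Suppose it has mass $u$ just before its phase-3 edge is fitted, and that the other triangles on that edge have total mass 1. The edge then has signal $\sigma=1/(1+u)$.

Let $a$ and $b$ be the total masses of the other triangles at the next two fits. The mass of our triangle becomes first $\kappa u\sigma$, then $\kappa u\sigma/(a+\kappa u\sigma)$, and finally

$$
u'=\frac{u}{ab(1+u)+\kappa(1+b)u}.\tag{1}
$$

We take $\kappa$ small and use a channel to make $a$ close to $1/(1+u)$. This leaves $u'\approx u/b$, and further channels make $b$ the required function of all the masses.

## 5 A NETWORK OF QUEUES

Fix a two-counter machine. We now construct the map $P$ to which Theorem 1 will be applied. Coordinate 0 sets the overall scale. The other coordinates are *queues*, and we put

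$$
c=m_0,\qquad D_i=\log(m_0/m_i),\qquad y_i=1-e^{-D_i}=1-m_i/m_0 .
$$

We call $D_i$ the *depth* of queue $i$. The queue is *idle* if $|D_i|\le1/4$ and *busy* if $D_i\ge2$. Its depth will change at a rate close to $s_i-y_i$, where the input rate $s_i$ depends on which queues are busy.

A *mode* is a pair $(B,r)$. Here $B\subseteq[n]$ is the set of queues meant to be busy, $r_0\in\{0,1\}$ indicates halting, and $r_1,\dots,r_n\in\{0,\dots,33\}$ are input rates that vanish outside $B$. A queue in $B$ is *draining* if $r_i=0$, *held* if $r_i=1$, and *filling* if $r_i\ge2$.

### 5.1 Registers and Modes

Each counter has four queues $X,X',\hat X,\hat X'$, which we call *registers*. Between machine steps only $X$ and $X'$ are deep, and the counter value $j$ is encoded by $D_X/D_{X'}\approx4^j/2$. Thus $X$ is the shallower of the two exactly when $j=0$. The queues $X,X'$ of the two counters are the four *main registers*.

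A machine step is carried out by four instructions. The first drains $X$ and $X'$ together. Let $F$ be the one that empties first and $G$ the other. This outcome determines $\Delta$ and the next state. Put $k_X=8\cdot4^\Delta$ and $k_{X'}=8$.

| Instruction | Draining | Filling (input rate) | Held |
|---|---|---|---|
| 1 | $X,X'$ | $\hat X,\hat X'$ (2) | none |
| 2 | $G$ | $\hat G$ (2) | $\hat F$ |
| 3 | $\hat F$ | $F$ $(1+k_F)$ | $\hat G$ |
| 4 | $\hat G$ | $G$ $(1+k_G)$ | $F$ |

All four instructions also hold the main registers of the other counter. Their intended effect is to multiply $D_X$ by $k_X$ and $D_{X'}$ by $k_{X'}$.

Each non-halting state has one *label* for instruction 1, and three more labels for each outcome. For such a label $\ell$, let $H_\ell$ be the set of registers that it drains, fills or holds. Each draining register of $\ell$ determines a successor label, namely the instruction to run once that register has emptied.

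Instruction 4 is followed by instruction 1 of the next state, or by a halting label $\mathrm{acc}$ or $\mathrm{rej}_1$. The label $\mathrm{acc}$ has no successor. The halting labels $\mathrm{rej}_1,\dots,\mathrm{rej}_4$ follow one another cyclically. The graph of labels has no directed cycle of length less than four.

Every label $\ell$ has a queue $T_\ell$, its *token*. There is one further queue $\star$. The modes are as follows.

- **Start.** The queue $\star$ drains. The main registers and the token of the initial label are held.
- **Work**, for each non-halting label $\ell$. The registers in $H_\ell$ behave as above, and $T_\ell$ is held.
- **Handover**, for each non-halting $\ell$ and each of its draining registers $a$, with successor $\ell'$. The token $T_\ell$ drains, $T_{\ell'}$ has input rate 3, and $H_\ell\setminus\{a\}$ is held.
- **Accept.** The main registers and $T_{\mathrm{acc}}$ have input rate 2.
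- **Reject**, for each $j$ modulo 4. The token of $\mathrm{rej}_j$ drains, that of $\mathrm{rej}_{j+1}$ has input rate 3, and the main registers have input rate 2.

In each case $B$ consists of the queues mentioned. We set $r_0=1$ in the accept and reject modes and $r_0=0$ in the others.

### 5.2 Polynomial Rates

We assign a rate vector $\rho(S)$ to every $S\subseteq[n]$. If $\star\in S$, we use the rates of the start mode. Otherwise, suppose there is exactly one label $\ell$ such that $S$ contains $T_\ell$ but no token of a predecessor of $\ell$. We call it the *current label*.

If the current label is halting, we use the rates of its mode. If it is not, we use its work rates when $S$ contains all its draining registers, and the handover rates for $(\ell,a)$ when $a$ is the only one missing. In all remaining cases $\rho(S)=0$.

**Proposition 1.** *Every mode $(B,r)$ satisfies $\rho(B)=r$. For each of its draining queues $a$ there is a next mode $(B',r')$ with $B'=(B\setminus\{a\})\cup W$, where $W$ is disjoint from $B$ and consists of queues that are filling in $(B',r')$. Whenever $B\setminus\{a\}\subseteq S\subseteq B\cup W$, we have $\rho(S)=r$ if $a\in S$ and $\rho(S)=r'$ if $a\notin S$.*

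Let $\varepsilon=1/100$. Choose a rational polynomial $\chi$ with $0\le\chi\le1$ on $[-1,1]$ and

$$
\chi(y)\le\frac{\varepsilon|y|}{33n}\quad\text{for }|y|\le\tfrac13,\qquad 1-\chi(y)\le\frac{\varepsilon(1-y)}{33n}\quad\text{for }\tfrac23\le y\le1 .
$$

For large $p$, the polynomial $1-(1-y^{2p})^{4^p}$ will do. Indeed, the two left-hand sides are then at most $3(4/9)^p|y|$ and $2p(1-y)\exp(-(4^p-1)(4/9)^p)$. Define

$$
s(y)=\sum_{S\subseteq[n]}\rho(S)\prod_{i\in S}\chi(y_i)\prod_{i\notin S}(1-\chi(y_i)),\qquad g=-1+(2-c)s_0(y).
$$

Let $k\ge1$ be an upper bound on the degree of $s$, and set

$$
P_0=c^kg,\qquad P_i=c^k\bigl(g+y_i-s_i(y)\bigr)\quad(i\in[n]).\tag{2}
$$

Since $cy_i=m_0-m_i$, these are polynomials in $m$ whose monomials have degree $k$ or $k+1$.

Let $m_i^*=0$ for the queues in the set $B$ of the accept mode, and let $m_i^*=1$ for all other coordinates, including $i=0$. At $m^*$ the vector $s$ equals the accept rates and $g=0$. Hence $m_i^*P_i(m^*)=0$ for all $i$, as Theorem 1 requires.

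## 6 THEORETICAL ANALYSIS

We first show that the queues run the machine in spite of the errors allowed by Theorem 1, and then combine the two results.

Given an input $N$ and a scale $M$, we define nominal initial depths $\bar D_i$. The queue $\star$ and the initial token get $M$. The registers $(X,X')$ get $(4^NM,2M)$ for the first counter and $(M,2M)$ for the second. All other queues get 0.

**Theorem 2.** *For each machine there is $\delta\in(0,1]$, and for each $K>0$ an integer $M_0$, such that the following holds for all $N\ge0$ with $M=M_0(N+1)$. Let $(m(t))_{t\ge t_0}$ be a positive sequence that satisfies (b) and (c) of Theorem 1 for the map (2), with $0<\eta\le\delta$. Suppose that $c\le1$ and $\bar D_i\le D_i\le\bar D_i+K$ at time $t_0$.*

*(a) If the machine runs forever on input $N$, then $m(t)\to0$.*

*(b) If it accepts, then $m(t)\to m^*$.*

*(c) If it rejects, then some coordinate of $m(t)$ is below $0.2$ on arbitrarily long intervals of sweeps and above $0.6$ on arbitrarily long intervals of sweeps.*

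The proof uses three lemmas, all under the hypotheses of the theorem with $\delta$ sufficiently small. We rescale time by setting $\theta_{t_0}=0$ and $\theta_{t+1}=\theta_t+\eta\,m_0(t)^k$, and we interpolate $\log c$ and the depths linearly in $\theta$.

**Lemma 2.** *We have $\theta_t\to\infty$. At all times $c\le2$ and $D_i\ge-1/4$, so $m(t)\in Q$. For almost every $\theta$,*

$$
\frac{d\log c}{d\theta}=g+\xi_0,\qquad \frac{dD_i}{d\theta}=s_i(y)-y_i+\xi_i,\qquad \|\xi\|\le\frac{\varepsilon c}{2}.\tag{3}
$$

*In particular, $|dD_i/d\theta|\le35$.*

A mode $(B,r)$ is *established* when the queues in $B$ are busy and all others are idle. The next lemma bounds the error accumulated in a mode by a constant, however long the mode lasts.

**Lemma 3.** *Suppose $(B,r)$ is established at time $\theta'$. Let $\theta''\in[\theta',\infty]$ be the first time from $\theta'$ on at which a draining queue has depth 2.*

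*(a) If no queue is held, the mode remains established until $\theta''$. Draining depths decrease at a rate in $[0.8,1.02]$, and filling depths increase at a rate of at least $r_i-1.02$.*

*(b) Suppose $r_0=0$, and let $Z$ be the smallest depth of a draining queue at time $\theta'$. If every held queue has depth at least $6+\log(2Z)$ at that time, then $\theta''$ is finite, the mode remains established until $\theta''$, and*

$$
\bigl|D_i(\theta'')-D_i(\theta')-(r_i-1)(\theta''-\theta')\bigr|\le3\qquad(i\in B).
$$

**Lemma 4.** *Suppose $(B,r)$ is established, a draining queue $a$ has depth 2, and all other queues in $B$ have depth at least 500. Then the next mode $(B',r')$ of Proposition 1 is established 12 time units later. In the meantime every depth changes by at most 420, and if $r_0=r_0'$ then $|s_0-r_0|\le\varepsilon$.*

By these lemmas, each machine step multiplies the depths by the intended factors up to a bounded additive error. The depths grow geometrically, so the relative errors are summable and every zero test is answered correctly. Before halting, $g\approx-1$ and the scale $c$ decays. After halting, $g\approx1-c$ and the scale returns to about 1. Appendix B contains the complete proof.

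We can now state the main result.

**Theorem 3.** *For every two-counter machine there are an integer $d$, cells $o,z\in[d]^3$, and an algorithm that maps each input $N$ to an admissible instance on $[d]^3$ with the following properties.*

*(a) If the machine runs forever, IPF converges to a limit cycle with $q_\infty(o)\le0.01$ and $q_\infty(z)=0$.*

*(b) If it accepts, IPF converges to a limit cycle with $q_\infty(o)\ge0.19$ and $q_\infty(z)>0$.*

*(c) If it rejects, $q_t$ does not converge along any arithmetic progression of sweeps.*

*Proof.* Take $\delta$ from Theorem 2 and apply Theorem 1 to the map (2). Let $z=z_0$ and $K=4\log\Gamma+2$, and take $M_0$ from Theorem 2. These choices do not depend on $N$.

Given $N$, compute integers $j_i$ with $0\le j_i\log2-\bar D_i-2\log\Gamma\le2$. Put $\nu_0=\min(\bar\nu,1/\Gamma)$ and $\nu_i=2^{-j_i}\nu_0$, and output the instance of Theorem 1. By Theorem 1(a), the initial conditions of Theorem 2 hold.

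The probability $q_t(z_i)$ equals $hm_i(t)/(1+hm_i(t))$ times a positive entry of $\mu_3$. The three claims now follow from Theorem 2 and Theorem 1(d). ∎

**Corollary 1.** *There are a fixed $d$ and cells $o,z$ such that the following hold for admissible instances on $[d]^3$.*

*(a) Given the promise that IPF converges to a limit cycle, no algorithm distinguishes $q_\infty(o)\le0.01$ from $q_\infty(o)\ge0.19$, and no algorithm decides whether $q_\infty(z)=0$.*

*(b) Under the same promise, no algorithm outputs a sweep $t$ with $\|q_t-q_\infty\|\le0.08$.*

*(c) It is undecidable whether IPF converges to a limit cycle.*

*Proof.* Take a machine with an undecidable halting problem. Letting it accept whenever it halts gives (a). Part (b) follows because $q_t$ can be computed exactly. Letting it reject whenever it halts gives (c). Adding values of target probability zero does not change $q_t$ for $t\ge1$, so one $d$ serves for both machines. ∎

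The same conclusions hold for three related methods. Let $A$ be the edge–triangle incidence matrix of one of our instances, let $\mathsf y>0$ be the vector of edge weights, and start from the positive vector $x$ obtained by restricting $q_1$ to the triangles.

MART processes row $i$ by multiplying $x_j$ by $(\mathsf y_i/(Ax)_i)^{A_{ij}}$. OSEM processes a set $I$ of rows by multiplying $x_j$ by the average of $\mathsf y_i/(Ax)_i$ over $i\in I$, with weights $A_{ij}$. Each column of $A$ has exactly one nonzero entry in each phase, so both methods reproduce $q_t$ when the rows are grouped by phase. Sinkhorn's algorithm with three one-way marginals also reproduces $q_t$, on the sparse table that indexes each triangle by its three edges.

## 7 CONCLUSION

With two marginals, the limit cycle of IPF always exists and can be found from the data. With three, its existence is undecidable, and when it does exist neither its support nor a constant-accuracy approximation of it can be computed. Local consistency and a uniform initial table do not change this.

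These are worst-case statements about exact arithmetic. Our instances have zeros in their targets and exactly tuned entries, and we have not tried to make $d$ small. It remains open whether the limit is computable for strictly positive targets, or for almost all targets with a given support.

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Choose $L\in\{12,\dots,17\}$ congruent modulo 3 to the phase of $E'$ minus the phase of $E$, with $L$ odd if $f$ is increasing and even if $f$ is decreasing. Write $E=v_0v_1$ and $E'=v_Lv_{L+1}$. Add new vertices $v_2,\dots,v_{L-1}$ in cyclically consecutive parts. Add the edges $E_j=v_jv_{j+1}$ for $1\le j\le L-1$ and the chords $v_{j+2}v_j$ for $0\le j\le L-1$. Put $E_0=E$ and $E_L=E'$.

Every new edge has a new endpoint, so every new triangle contains a new vertex $v_j$. The neighbors of $v_j$ are $v_{j\pm1}$ and $v_{j\pm2}$. The indices within distance 4 of $j$ cannot reach both ends of the strip, so they name distinct vertices even if $E$ and $E'$ share a vertex. It follows that two neighbors of $v_j$ are adjacent only when their indices differ by at most 2. The new triangles are therefore exactly $v_jv_{j+1}v_{j+2}$ for $0\le j\le L-1$, and each chord is a reset edge.

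Let $r_j$ be the weight of the chord of triangle $j$, and let $p_j$ be the weight of $E_j$. In three consecutive steps, triangle $j$ is reset to $r_j$, fitted on $E_j$, and fitted on $E_{j+1}$. So triangle 0 leaves $E$ with mass $p_0r_0\sigma$. For $1\le j\le L-1$, if triangle $j-1$ reaches $E_j$ with mass $x$, then triangle $j$ leaves with mass $p_jr_j/(r_j+x)$.

It remains to write $\tilde f(x)=f(x/(p_0r_0))$ as a composition of $L-1$ maps of the form $x\mapsto p/(r+x)$ with positive rational $p,r$. Let the first $L-3$ maps be $I_r(x)=1/(r+x)$. As $r\to0$, the coefficient matrix of $I_r$ tends to a permutation matrix. For small rational $r$, the map $\tilde f\circ I_r^{-(L-3)}$ is therefore a positive Möbius map $(\alpha+\beta x)/(\gamma+x)$.

By the parity of $L$ this map is increasing, so $\alpha<\beta\gamma$. Put $r'=\alpha/\beta$ and $r''=1/(\gamma-r')$. Then it equals $x\mapsto1/(r'+x)$ followed by $x\mapsto\beta r''/(r''+x)$. ∎

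### A.2 The Network

Sections A.2 to A.5 prove Theorem 1. Let $h\le1$ and $\eta$ be small positive rationals, to be fixed in Section A.3, and let $\kappa=\eta^2$. Put

$$
\phi(\sigma)=\frac{1+\sigma}{2+\sigma},\qquad a_\kappa(\sigma)=\kappa+\frac{\kappa+\sigma}{1+\kappa\sigma}.
$$

We start from the vertex-disjoint triangles and edges listed below. Each of their edges receives a constant cell, and channels are attached only to these edges.

**State triangles.** For each $i$ take a persistent triangle $z_i$ as in Section 4.2, with edges $E_i^1,E_i^2,E_i^3$. The edge $E_i^3$ has no incoming channel. Its constant cell and the first triangles of its outgoing channels are given total mass 1.

For $t\ge2$, let $u_i(t)$ be the mass of $z_i$ just before $E_i^3$ is fitted in sweep $t$. Then $u_i(t)=hm_i(t)$, and the signal is $\sigma_i=1/(1+u_i)$. A channel from $E_i^3$, together with a constant cell of mass $\kappa$, supplies the mass $a_\kappa(\sigma_i)$ to $E_i^1$.

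**Hidden edges.** For each vector $w$ in a finite set of positive rational vectors, take an edge of phase 3 and weight 1. It receives $w_j\phi(\sigma_j)$ from every $E_j^3$. Its constant cell and the first triangles of its outgoing channels have total mass $1/2$. If $Y$ is its signal, then

$$
\frac{2Y}{2+Y}=\frac1{1+\sum_jw_j\phi(\sigma_j)}=:H_w .
$$

For rational $\gamma\ne0$ of either sign, $3|\gamma|+\gamma H_w$ is a positive Möbius map of $Y$. We can therefore supply $E_i^2$ with the mass

$$
b_i=1+\sum_w\gamma_{iw}H_w\tag{4}
$$

for any rational coefficients with $3\sum_w|\gamma_{iw}|<1$. The constant cell has mass $1-3\sum_w|\gamma_{iw}|$.

**Amplifier.** Suppose an edge has a signal $\sigma$ that tends either to 1 or to a known number $\sigma^*\in(0,1)$. Add a persistent triangle with its own parameter $\kappa'$, and supply both its phase-1 and its phase-2 edge with $a_{\kappa'}(\sigma)$. By (1), its mass satisfies

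$$
1/u'=ab/u+ab+\kappa'(1+b),
$$

where $a$ and $b$ have a common limit $\alpha$.

If $\sigma\to1$, then $\alpha=1+\kappa'>1$. So $u\to0$ and the new signal $1/(1+u)$ tends to 1. If $\sigma\to\sigma^*$ and $\kappa'$ is small, then $\alpha<1$ and the new signal tends to

$$
\frac{\alpha^2+\kappa'(1+\alpha)}{1+\kappa'(1+\alpha)}\le(\sigma^*)^{3/2}.
$$

Start from $E_0^3$ with $\sigma^*=1/(1+hm_0^*)$. A finite cascade of such triangles gives a signal $\sigma$ that tends to 1 if $m(t)\to0$, and to a limit of at most $10^{-6}$ if $m(t)\to m^*$.

**Output.** Take an edge of phase 3 and weight $\Omega$. Its constant cell has mass 1 and is the cell $o$. A channel from the end of the cascade delivers $f_{\rm out}(\sigma)=(1+10^6\sigma)/(1000+\sigma)$. Neither the amplifier nor the output edge influences the state triangles.

A signal passes through at most two channels on its way back to a state triangle, so its delay is at most $\tau=11$ sweeps. By (1), for $t\ge\tau+2$,

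$$
m_i(t+1)=m_i(t)\,\Phi_i\bigl(m(t),\dots,m(t-\tau)\bigr),\qquad \Phi_i=\frac1{a_ib_i(1+u_i)+\kappa(1+b_i)u_i}.\tag{5}
$$

Here $u_i=hm_i(t)$, while $a_i=a_\kappa(\sigma_i)$ and $b_i$ are evaluated at delayed signals.

### A.3 Choice of the Coefficients

Consider histories in $Q$. Our coefficients $\gamma_{iw}$ will be $O(\eta)$, with a set of vectors $w$ that does not depend on $\eta$. For small $\eta$ we then have $a_i\in[1/5,2]$ and $b_i\in[1/2,2]$, and both are 1-Lipschitz in the history of $u$. Hence there is an absolute constant $C$ such that $\Phi_i$ is $C$-Lipschitz in $b_i$ and $Ch$-Lipschitz in the history of $m$.

Choose $A\ge1$ such that, on $Q$,

$$
\|P(m)\|+\|m\|^{k+1}\le A\|m\|^k,\qquad |m_iP_i(m)|\le A\|m-m^*\| .
$$

Fix $h\le1$ with $Ch\tau A\le\delta/12$.

Now regard $H_w$ as a function on $Q$, by evaluating it on constant histories. The span $\mathcal H$ of all these functions is dense in $C^{k+1}(Q)$. To see this, we differentiate in the weights, as in Leshno et al. (1993). The closure of $\mathcal H$ contains $H_w$ for every real $w\ge0$, and hence all its one-sided partial derivatives in $w$ at $w=0$. These are nonzero multiples of the monomials in the variables $\phi(\sigma_j)$. Those variables map $Q$ diffeomorphically onto a box, on which polynomials are dense in $C^{k+1}$.

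Let $J$ send a function to its Taylor coefficients of order at most $k$ at 0, together with its value at $m^*$. Since $m^*\ne0$, this is a continuous linear surjection from $C^{k+1}(Q)$ onto a finite-dimensional space. It remains surjective on the dense subspace $\mathcal H$. Each $JH_w$ is rational. So $J$ has a linear right inverse $\Lambda$ that takes values in the span of finitely many $H_w$ and sends rational vectors to rational combinations.

On a constant history, we would have $\Phi_i=1+\eta P_i$ exactly if $b_i$ were equal to

$$
b_i^*=\frac{(1+\eta P_i)^{-1}-\kappa u_i}{a_\kappa(\sigma_i)(1+u_i)+\kappa u_i}.
$$

This is a rational function with rational coefficients. Since $\kappa=\eta^2$, it equals $1-\eta P_i+O(\eta^2)$ in $C^{k+1}(Q)$.

For a small $\delta'>0$, choose a rational combination $\Psi_i\in\mathcal H$ with $\|\Psi_i+P_i\|_{C^{k+1}}\le\delta'$, and set

$$
b_i=1+\eta\Psi_i+\Lambda J(b_i^*-1-\eta\Psi_i).
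$$

This has the form (4) with rational coefficients of size $O(\eta)$. Moreover,

$$
J(b_i-b_i^*)=0,\qquad \|b_i-b_i^*\|_{C^{k+1}}\le(1+\|\Lambda J\|)\bigl(\eta\delta'+O(\eta^2)\bigr).
$$

Write $\bar\Phi(m)=\Phi(m,\dots,m)$. We choose first $\delta'$ and then $\eta\le\delta$ sufficiently small. Taylor's theorem at 0 and at $m^*$ then gives

$$
|\bar\Phi_i(m)-1-\eta P_i(m)|\le\frac{\eta\delta}2\min\bigl(\|m\|^{k+1},\|m-m^*\|\bigr)\qquad(m\in Q).\tag{6}
$$

### A.4 Local Consistency and the Initial Table

Local consistency says that the incoming weight $\mathrm{in}(v)$ equals the outgoing weight $\mathrm{out}(v)$ at every vertex. We achieve this without creating a triangle on any edge of the network.

Let $T_j$ be the total weight of phase $j$, and let $T=T_1+T_2+T_3$. Add a disjoint triangle whose phase-$j$ edge has weight $T-T_j$. Every phase now has total weight $T$.

For each vertex present so far, put $\pi(v)=\mathrm{in}(v)+\mathrm{out}(v)$, except that the vertex of $z_i$ in $V_2$ gets $\pi(v)=1/\nu_i$. If $\bar\nu$ is small, $\pi(v)$ exceeds both $\mathrm{in}(v)$ and $\mathrm{out}(v)$ at every vertex.

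For each $j$, add two vertices $v'\in V_{j+1}$ and $v''\in V_{j+2}$. Join each old vertex $v\in V_j$ to them by an edge $vv'$ of weight $\pi(v)-\mathrm{out}(v)$ and an edge $v''v$ of weight $\pi(v)-\mathrm{in}(v)$. Give the edge $v'v''$ the weight $\sum_v\pi(v)-T$, where the sum is over the old vertices of $V_j$.

All vertices are now balanced, and each old vertex has one-way marginal $\pi(v)$. The only new triangles are those of the form $vv'v''$. They contain no old edge, and each has two reset edges, so their masses eventually repeat in every sweep.

The total weight of each phase is now $\sum_v\pi(v)-2T\le4T+\sum_i1/\nu_i$, with the sum on the left taken over all old vertices. Since $T-\Omega$ is a constant, we can compute from $\nu$ an integer $\Omega$ for which this total is less than $5\Omega$. Add one more disjoint triangle with three equal weights to bring the total to $5\Omega$.

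Dividing all weights by $5\Omega$ and padding the parts to a common size $d$ gives an admissible instance. Its graph does not depend on $\nu$. We continue to state masses before this division.

From the uniform table, the first two steps give the cell $v$ the mass

$$
\mu_1(v_1,v_2)\,\mu_2(v_2,v_3)/\pi(v_2)
$$

whenever $v_2$ is an old vertex. For $z_i$ this is $\nu_i/\kappa$. For every other triangle on $E_i^3$ it is a positive constant independent of $\nu$ and $\Omega$. So after the first sweep, the mass of $z_i$ is within constant factors of $\nu_i$.

At each later fit of an edge of $z_i$, the total mass on the edge is at least that of its constant cell. It is also bounded above by a constant, because each of its triangles has just been fitted on an edge of fixed weight. Each step therefore changes the mass of $z_i$ by a bounded factor.

With $t_0=2+(k+2)\tau$, we obtain a constant $\Gamma$ such that

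$$
\nu_i/\Gamma\le m_i(t)\le\Gamma\nu_i\qquad(2\le t\le t_0).\tag{7}
$$

This proves (a). We reduce $\bar\nu$ so that these vectors lie in $Q$.

### A.5 Delays and Completion of the Proof

Let $R(t)=\max_i|m_i(t+1)/m_i(t)-1|$. Let $\mathcal E(t)$ be the distance between $\Phi(m(t),\dots,m(t-\tau))$ and $\bar\Phi(m(t))$. For $t\ge\tau+2$ and histories in $Q$, the Lipschitz bound and (6) give

$$
\mathcal E(t)\le Ch\sum_{j=t-\tau}^{t-1}\|m(j+1)-m(j)\|,\qquad R(t)\le A\eta\|m(t)\|^k+\mathcal E(t).\tag{8}
$$

Note also that $\|m(j+1)-m(j)\|\le\|m(j)\|R(j)$.

Consider first the sweeps before $t_0$. By (7), $R(t)=O(1)$ for $t\ge2$. Repeated use of (8) gives $R(t)=O(\|\nu\|^j)$ for $t\ge2+j\tau$ and $j\le k$. Hence $\mathcal E(t)=O(\|\nu\|^{k+1})$ for $t_0-\tau\le t<t_0$. For small $\bar\nu$, these $\tau$ sweeps therefore satisfy

$$
R(t)\le2A\eta\|m(t)\|^k.\tag{9}
$$

Now let $t\ge t_0$. Suppose that (9) holds at the preceding $\tau$ sweeps and that the trajectory has stayed in $Q$. For small $\eta$, those sweeps $j$ satisfy $\|m(j)\|^{k+1}\le2\|m(t)\|^{k+1}$. Then

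$$
\mathcal E(t)\le4Ch\tau A\eta\|m(t)\|^{k+1}\le\tfrac12\eta\delta\|m(t)\|^{k+1}.
$$

Together with (6), this gives (b) at sweep $t$, which in turn implies (9) at sweep $t$. So (b) holds by induction.

For (c), let $\omega=\limsup\|m(t)-m^*\|$ and $\bar e=\limsup\|e(t)\|$, both of which are finite. By (b),

$$
\|m(t+1)-m(t)\|\le\eta\bigl(A\|m(t)-m^*\|+3\|e(t)\|\bigr).
$$

So (6) and (8) give

$$
\bar e\le\tfrac12\delta\omega+Ch\tau(A\omega+3\bar e)\le\tfrac7{12}\delta\omega+\tfrac14\bar e ,
$$

and hence $\bar e\le\delta\omega$.

For (d), suppose $m(t)$ tends to 0 or to $m^*$. The amplifier masses converge by Section A.2. At each of the three steps of a sweep, every mass in the network is a fixed continuous function of finitely many earlier masses $u$ of persistent triangles. The triangles added in Section A.4 are eventually periodic. So IPF converges to a limit cycle.

The limiting probability of $o$ is $1/(5(1+f_{\rm out}(\sigma)))$, where $\sigma$ is the limiting signal of the cascade. We have $f_{\rm out}(1)>999$, and $f_{\rm out}(\sigma)\le0.002$ for $\sigma\le10^{-6}$. This gives the two bounds. ∎

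## B Proofs for Sections 5 and 6

### B.1 Proof of Proposition 1

The identity $\rho(B)=r$ is immediate for the accept mode. For the other modes it is the case $S=B$ of the second claim, which we check for each type of mode.

*Start.* The next mode is the work mode of the initial label, and $W=\{\hat X,\hat X'\}$. If $\star\in S$, the start rates apply. Otherwise $S$ contains only the initial token and contains both of its draining registers, so the work rates apply.

*Work at $\ell$.* When $a$ empties, the next mode is the handover for $(\ell,a)$, and $W=\{T_{\ell'}\}$. The current label is $\ell$ whether or not $T_{\ell'}\in S$. So the rates depend only on whether $a\in S$.

*Handover for $(\ell,a)$.* The draining queue is $T_\ell$. Suppose first that $\ell'$ is not halting. The next mode is its work mode, and $W=H_{\ell'}\setminus H_\ell$. The table in Section 5.1 shows that $H_{\ell'}\supseteq H_\ell\setminus\{a\}$, that the registers in $W$ are filling, and that $a\notin H_{\ell'}$. After instruction 4, the last fact uses the alternation of counters. If $T_\ell\in S$, the current label is $\ell$ and its only missing draining register is $a$. Otherwise the current label is $\ell'$ and all its draining registers lie in $S$.

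If $\ell'$ is halting, then $H_\ell\setminus\{a\}$ is the set of main registers. We take $W=\emptyset$ for $\mathrm{acc}$ and $W=\{T_{\mathrm{rej}_2}\}$ for $\mathrm{rej}_1$. Again the current label is $\ell$ if $T_\ell\in S$ and $\ell'$ otherwise.

*Reject $j$.* The next mode is reject $j+1$, and $W=\{T_{\mathrm{rej}_{j+2}}\}$. The token of $\mathrm{rej}_{j+3}$ is not in $S$. So the current label is $\mathrm{rej}_j$ if its token is in $S$, and $\mathrm{rej}_{j+1}$ otherwise. ∎

### B.2 Proof of Lemma 2

Implied constants in this proof depend only on the machine. Suppose that $c\le2$ and $D_i\ge-1/4$ up to sweep $t$. Then $\|m\|\le e^{1/4}c<3$, so Theorem 1(b) applies. Taking logarithms and using $P=O(c^k)$ and $\eta\le\delta$, we get

$$
\log m_i(t+1)-\log m_i(t)=\eta c^k\bigl(P_i/c^k+O(\delta c)\bigr).
$$

On $[\theta_t,\theta_{t+1}]$ the quantities $\log c$ and $y_i$ change by $O(\delta c)$, and hence so do $g$ and $s$. By (2), equation (3) holds on this interval once $\delta$ is small.

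We have $0\le s_i\le33$ and $0\le s_0\le1$. So (3) makes $c$ strictly decreasing near $c=2$ and $D_i$ strictly increasing near $D_i=-1/4$. The two bounds therefore persist, and (3) holds throughout by induction. The bound on $|dD_i/d\theta|$ follows.

If $\theta_t$ were bounded, (3) would bound $c$ away from zero. The increments $\eta c^k$ would then not be summable, which is a contradiction. ∎

### B.3 Proofs of Lemmas 3 and 4

Put $\lambda_j=|y_j|$ if queue $j$ is idle, and $\lambda_j=1-y_j$ if it is busy. Let $I$ be a set of queues each of which is idle or busy. Suppose that $\rho_i(S)=r_i$ for every $S$ that contains all busy queues of $I$ and none of its idle queues. The vector $s(y)$ is the expectation of $\rho(S)$ when each $j$ belongs to $S$ independently with probability $\chi(y_j)$. A union bound therefore gives

$$
|s_i(y)-r_i|\le\frac\varepsilon n\sum_{j\in I}\lambda_j\le\varepsilon.\tag{10}
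$$

This estimate remains valid slightly outside the idle and busy ranges, which justifies the first-exit arguments below.

We also use the following consequence of (3) and $1-e^{-1/4}>0.22$.

> (†) While $s_i\le\varepsilon$, the depth $D_i$ decreases at a rate of at least $0.2$ until queue $i$ is idle, and the queue then stays idle.

*Proof of Lemma 3.* While the mode is established, (10) holds with $I=[n]$. By (†), the queues outside $B$ stay idle. Busy queues have $0.86\le y_i\le1$, so (3) gives the stated rates for draining and filling queues. Before $\theta''$, only a held queue can therefore leave its range. This proves (a).

For (b), consider the maximal initial subinterval of $[\theta',\theta'']$ on which all held depths are at least $2+\log(2Z)$. Its length is at most $2Z$. All integrals below are taken over this interval.

Since $s_0\le\varepsilon$, we have $d\log c/d\theta\le-1/2$. Hence $\int c\le4$ and $\int\|\xi\|\le1$.

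For $j\in B$ we have $\int\lambda_j=\int e^{-D_j}\le1$. For a held queue this follows from the lower bound on its depth. For the others it follows because the depth is at least 2 and is monotone with speed at least $0.8$.

Let $\bar\lambda=\frac1n\sum_j\lambda_j$. For $j\notin B$ the numbers $y_j$ and $D_j$ have the same sign, so

$$
\frac{d|D_j|}{d\theta}\le-\lambda_j+\varepsilon\bar\lambda+\|\xi\| .
$$

Integrating gives $\int\lambda_j\le\frac54+\varepsilon\int\bar\lambda$. Averaging over all queues then gives $\int\bar\lambda\le2$. For $i\in B$ we conclude that

$$
\int\Bigl|\frac{dD_i}{d\theta}-(r_i-1)\Bigr|\le\int\bigl(\varepsilon\bar\lambda+\lambda_i+\|\xi\|\bigr)\le3 .
$$

In particular, held depths stay at least $3+\log(2Z)$. The subinterval is therefore all of $[\theta',\theta'']$. ∎

*Proof of Lemma 4.* In 12 time units each depth changes by at most $35\cdot12=420$, so the queues in $B\setminus\{a\}$ stay busy.

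Apply (10) with $I=[n]\setminus(W\cup\{a\})$. By Proposition 1, every set $S$ that it involves has $\rho(S)\in\{r,r'\}$. Both vectors vanish at $a$ and at the queues outside $B\cup W$. By (†), the latter queues stay idle, and $a$ is idle from time 9 on. The claim about $s_0$ follows from the same application of (10).

From time 9 on we may add $a$ to $I$. This gives $s_i\ge2-\varepsilon$ for $i\in W$. These depths are at least $-1/4$ and increase at a rate of at least $0.98$, so they exceed 2 by time 12. ∎

### B.4 Complete Proof of Theorem 2

**Starting.** While $\star$ is busy, (10) holds for the start rates with $I=\{\star\}$. For large $M_0$ this is the case during the first $5K$ time units. By (†), the start mode is established at the end of that period, and its depths differ from their nominal values by $O(K)$.

**One mode.** Suppose Lemmas 3(b) and 4 apply to a mode in which $a$ is the first queue to empty. Taking $i=a$ in Lemma 3 shows that the mode lasts $D_a+O(1)$ time units, where $D_a$ is the initial depth of $a$. Between the establishment of this mode and that of the next, the depths therefore change by

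$$
D_i\ \longleftarrow\ D_i+(r_i-1)D_a+O(1)\qquad(i\in B).\tag{11}
$$

The newly busy queues have depth $O(1)$. These implied constants are absolute.

**Simulating the machine.** Machine step $j=0,1,\dots$ begins when the work mode of its first instruction is established. We compare the depths of the current token and the four main registers with ideal values.

The ideal values start at $\bar D$. Each machine step multiplies the value for the token by 16 and the values for the active registers by $k_X$ and $k_{X'}$. It leaves the other two unchanged. The ideal ratio for each counter thus encodes its value exactly. Since the counters alternate, all five ideal values at step $j$ lie between $M_j^-=2^{\lfloor j/2\rfloor}M$ and $2\cdot32^j4^NM$.

Put $M_j^+=32^{j+2}4^NM$. Choose $M_0$ so large that

$$
M_j^-/2\ge1100+\log(2M_j^+)\qquad\text{for all }j,N\ge0.\tag{12}
$$

This is possible because $M=M_0(N+1)$.

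We claim that, for large $M_0$, each step begins at the correct label with all five depths within 10 percent of their ideal values. For $j=0$, the lemmas apply to the start mode by (12), and the relative errors are $O((K+1)/M)$.

Suppose the claim holds at step $j$. The ideal depths of the active registers differ by a factor of at least 2. So the true depths are in the same order and differ by at least $0.7M_j^-$. The shallower register empties first, and the zero test is answered correctly.

The step consists of four work modes and four handovers. Applying (11) to them in order gives the following depths, each up to $O(1)$. Here $D_F$ and $D_G$ denote depths at the beginning of the step.

- After instruction 1, both $\hat F$ and $\hat G$ have depth $D_F$, and $G$ has depth $D_G-D_F$.
- After instruction 2, $\hat G$ has depth $D_G$.
- After instructions 3 and 4, $F$ and $G$ have depths $k_FD_F$ and $k_GD_G$.
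- Each handover doubles the depth of the current token.

These values also verify the hypotheses of the lemmas, one mode at a time. Every held queue has depth at least $M_j^-/2$ when its mode begins, and no depth exceeds $M_j^+$. So Lemma 3(b) applies by (12). It shows that every queue of $B$ other than the emptying one has depth at least $M_j^-/2$ when the mode ends, so Lemma 4 applies.

The step thus multiplies each of the five depths by its ideal factor, with additive error $O(1)$. Each relative error grows by $O(1/M_j^-)$. Since $\sum_j1/M_j^-=4/M$, the relative errors remain $O((K+1)/M)$ at all steps. This proves the claim.

**The machine runs forever.** Every mode visited has $r_0=0$, so $s_0\le\varepsilon$ at all times. By (3), $d\log c/d\theta\le-1/2$. Hence $c\to0$, and $\|m\|\le e^{1/4}c\to0$. This proves (a).

**The machine rejects.** The first reject mode is eventually established, with its draining token and the main registers at depth at least 1100. Reject modes hold no queue, so Lemma 3(a) applies.

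If the draining token has depth $Z\ge1100$, the mode lasts at least $(Z-2)/1.02$ time units. During that time the next token gains at least $1.94(Z-2)$, and each main register gains more than 420. Lemma 4 then applies. It establishes the next reject mode, with a draining token of depth at least $1.94(Z-2)-420\ge1.5Z$ and with main registers no shallower than before.

The reject modes therefore cycle forever, with durations that tend to infinity. Throughout, $s_0\ge1-\varepsilon$, so

$$
\Bigl|\frac{d\log c}{d\theta}-(1-c)\Bigr|\le3\varepsilon.\tag{13}
$$

Hence eventually $0.9\le c\le1.1$.

The coordinate $m_i=ce^{-D_i}$ of the token of $\mathrm{rej}_1$ is then at most $1.1e^{-2}<0.2$ in reject mode 1, and at least $0.9e^{-1/4}>0.6$ in reject mode 2. Each sweep advances $\theta$ by a bounded amount, so these modes span arbitrarily many sweeps. This proves (c).

**The machine accepts.** The accept mode $(B,r)$ is eventually established. By Lemma 3(a) it remains so forever, and $D_i\to\infty$ for $i\in B$. Inequality (13) holds, so eventually $0.9\le c\le1.1$.

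Let $\zeta$ denote any one of $\log c$ and the depths $D_i$ with $i\notin B$. Eventually $|\zeta|\le1/4$. Let $\omega$ be the largest of the numbers $\limsup|\zeta|$. Then $\limsup\|m-m^*\|=O(\omega)$ and $\limsup\bar\lambda\le2\omega$.

Returning to discrete time, (2) and Theorem 1(b) give

$$
\zeta(t+1)=\zeta(t)-\eta c^k\bigl(\psi(\zeta(t))+\beta(t)\bigr).
$$

Here $\psi(\zeta)=e^\zeta-1$ for $\log c$ and $\psi(\zeta)=1-e^{-\zeta}$ for a depth. The error $\beta(t)$ has three sources, whose upper limits are bounded as follows.

- The deviation of $s$ from $r$ contributes at most $4\varepsilon\omega$, by (10).
- The term $e(t)$ contributes $O(\delta\omega)$, by Theorem 1(c).
- The remainder from taking logarithms contributes $O(\eta\omega)$, because $P_0$ and the $P_i$ with $i\notin B$ vanish at $m^*$.

The implied constants depend only on the machine. So $\limsup|\beta|\le5\varepsilon\omega$ for small $\delta$.

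For $0<|\zeta|\le1/4$ we have $1/2\le\psi(\zeta)/\zeta\le2$. The step $\eta c^k$ is bounded away from zero, and it is at most $1/2$ for small $\delta$. Therefore

$$
|\zeta(t+1)|\le\bigl(1-\tfrac12\eta c^k\bigr)|\zeta(t)|+\eta c^k|\beta(t)| ,
$$

which implies $\limsup|\zeta|\le10\varepsilon\omega=\omega/10$. This holds for every choice of $\zeta$, so $\omega=0$ and $m(t)\to m^*$. This proves (b). ∎
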